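# On the Need for Interaction in Differentially Private Federated Learning with a Trusted Aggregator

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning lets several clients train one model while their data stay in place. Under sample-level differential privacy, secure aggregation is used to lower the noise, and local optimization steps are used to lower the number of communication rounds. We prove that in general no protocol can have both benefits.

We construct a smooth non-convex problem in dimension $d$, with iid data, that one client can solve alone when privacy is not required. DP-SGD with secure aggregation solves it in $S$ rounds with $\tilde O(\sqrt d/(\varepsilon N))$ samples at each of $N$ clients. With $R\le cS/\log d$ rounds, every private protocol needs $\Omega(\sqrt d/(\varepsilon\sqrt{\min(R,N)}))$ samples per client. Up to logarithms, that many suffice with no aggregator at all. The lower bound allows a fully trusted server, unlimited computation and subexponential communication.

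The result follows from a tight trade-off between samples and rounds. The same trade-off gives an exponential round hierarchy for central differential privacy, on problems that otherwise need no interaction.

## 1 Introduction

In federated learning (FL; McMahan et al., 2017), $N$ clients train a model by exchanging messages with a server. When the clients are institutions, each holds data on many people, and the natural guarantee is differential privacy (DP; Dwork et al., 2006) for each sample.

There are two standard ways to obtain it. Each client can make its own messages private, which we call local DP (LDP). It may then take any number of optimization steps between messages. Alternatively, the clients can sum their noisy gradients by secure aggregation (SecAgg), which reduces the noise by a factor $\sqrt N$ but takes one round per step.

Heikkilä (2025) asked whether one has to choose, and proposed an analysis under which local DP-SGD keeps the full benefit of SecAgg. That analysis has a gap, as a two-step example shows (Section 3.2). An example against one algorithm does not settle the question, since the clients might clip differently, correlate their noise, or use stronger cryptography. We show that for general losses none of these can work.

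**Our Contribution**

- For a task consisting of $T$ adaptive mean estimations, we determine the private sample complexity for every number of rounds, up to a factor $O(\sqrt{\log(1/\delta)})$ (Theorem 4.6). Only the final output has to be private, and there are no computational assumptions.
- We obtain an exponential round hierarchy for central DP (Corollary 4.7). Without privacy, one sample solves the task. With privacy, $T$ rounds need polynomial resources, and $T-1$ rounds need exponentially many clients or bits.
- We embed the task in a bounded, Lipschitz and smooth loss on which DP-SGD succeeds in $S$ steps (Theorem 5.1). Up to logarithms, the sample sizes are as follows.

| Setting | Rounds | Samples per client |
|---|---|---|
| No privacy | none | $1$ |
| DP-SGD with SecAgg | $S$ | $\sqrt d/(\varepsilon N)$ |
| LDP, no aggregator | $R\le cS/\log d$ | $\sqrt d/(\varepsilon\sqrt{\min(R,N)})$ |
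| Best protocol with a trusted server | $R\le cS/\log d$ | $\sqrt d/(\varepsilon\sqrt{\min(R,N)})$ |

## 2 Related Work

The closest work is that of Heikkilä (2025), which builds on the Gaussian analysis of Noble et al. (2022). For LDP and convex losses, Lowy and Razaviyayn (2023) and Gao et al. (2024) give optimal error rates, and the latter reduce the number of rounds. Round lower bounds without privacy (Arjevani and Shamir, 2015) come from the difficulty of the optimization itself, so they say nothing about a problem that one client can solve.

Interaction is known to matter when every user's messages must be private (Joseph et al., 2020; Dagan and Feldman, 2020). A trusted party can remove this obstacle: the pointer-chasing problems used in that literature are easy in one round with a shuffler (Balcer and Cheu, 2020). If the clients may upload their data to a trusted server, one round is enough for every task, so any lower bound must limit communication.

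Other resources have been studied under central DP. Dinur et al. (2023) separate private from non-private memory under cryptographic assumptions, and Epasto et al. (2026) do so unconditionally for user-level continual release. Menart and Nikolov (2025) bound the number of gradient evaluations. We know of no earlier result in which privacy of the output alone forces additional rounds.

We use several known ideas. Our attack statistic comes from fingerprinting (Bun et al., 2014; Dwork et al., 2015). Our task resembles pointer jumping on a tree (Nisan and Wigderson, 1993; Viola and Wigderson, 2009), except that every client can follow the pointers alone. Lemma 4.5 is a version of the max-information bound of Rogers et al. (2016). Example 3.1 is in the spirit of Annamalai (2024), and simulating circuits by gradient descent is in the spirit of Abbe and Sandon (2020). The main new step is Lemma 4.4.

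## 3 Background

Each of $N$ clients holds $n$ iid samples from a common distribution. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log d$ and $\log(1/\delta)$.

### 3.1 Differential Privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(Z)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(Z')\in E)+\delta$$
for all events $E$ and all data sets $Z,Z'$ that differ by replacing one sample. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

We use Gaussian composition (Bun and Steinke, 2016) in the following form. Adaptive Gaussian releases with sensitivities $\Delta_s$ and standard deviations $\sigma_s$ are jointly $(\varepsilon,\delta)$-DP if
$$\sum_s \Delta_s^2/\sigma_s^2\le \varepsilon^2/(9\ln(1/\delta)).\tag{1}$$

### 3.2 Why Noise Does Not Add Up over Local Steps

Theorem 4.6 of Heikkilä (2025) accounts for each local step as if the noise of all $N$ clients protected it. However, a later step depends on the client's own iterate, which is not a function of the earlier sums. Adaptive composition therefore does not apply, and the conclusion can fail.

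**Example 3.1.** Run two local steps from $\theta=0\in\mathbb R$ with summed gradients. Let the learning rate, clipping bound and noise variance all be $1$. Client 1 holds $m$ samples with loss $-\ln\cosh\theta$ and one with loss $-u\theta$, where $u\in\{0,1\}$. All other losses are zero.

The first iterate of client 1 is $u+g$ with $g\sim\mathcal N(0,1)$. As $m\to\infty$, the aggregated update divided by $m$ tends to $\tanh(u+g)$. The probability that it is positive tends to $0.5$ for $u=0$ and to more than $0.84$ for $u=1$, for every $N$. The proposed accounting would bound this difference by $O(N^{-1/2})$.

### 3.3 Trust Model

Our upper bounds use honest clients and an ideal aggregator. Our lower bounds allow much more.

An **$R$-round protocol with $B$ bits** has random coins shared by all parties. In each round, every client sends a message that is an arbitrary function of its data, the coins and all messages of earlier rounds. Message lengths are fixed in advance and sum to at most $B$. The output is a function of the messages and coins.

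The protocol is private if its **output** is $(\varepsilon,\delta)$-DP. The adversary sees neither the messages nor the coins. The model thus covers ideal SecAgg, shuffling, trusted hardware, correlated noise and any number of local steps.

## 4 The Trade-off between Samples and Rounds with a Trusted Aggregator

**Assumption 4.1.** Fix integers $D,T\ge1$. A node at level $t\in\{1,\dots,T\}$ is a string $v=(b_1,\dots,b_{t-1})$ of vectors in $\{\pm1\}^D$. We write $vb$ for $v$ followed by $b$. The nodes have independent hidden means $p_v\sim\mathcal N(0,I_D)$. A sample is a table $z=(p_v+\xi_v)_v$ with fresh independent noise $\xi_v\sim\mathcal N(0,I_D)$.

Write $Z_i$ for the data of client $i$, $Z$ for all data, and $h_{i,v}$ for the average of client $i$'s noise vectors at $v$. Superscripts select levels, as in $p^{>t}$ and $Z_i^{<t}$. Probabilities include the draw of $p$. These samples are very long; Appendix A.2 gives a version with short ones.

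**Definition 4.2.** A path $(b_1,\dots,b_T)$ visits the nodes $v_t=(b_1,\dots,b_{t-1})$. It is *accurate* if $\langle b_t,p_{v_t}\rangle\ge D/2$ for all $t$. The *score* of client $i$ is
$$X_i=\frac nD\sum_{t=1}^T\langle b_t,h_{i,v_t}\rangle^2 .$$

The task is to output an accurate path. Put
$$k=\left\lceil\frac{\max(T-R,0)}{\min(R,N)}\right\rceil .$$

The idea of the lower bound is as follows. To say anything useful about a deep node, a client must choose the edges leading to it. If the others have not yet reported on one of those edges, the choice is correlated with the client's own noise. Nobody can repair that edge later, because changing it leads to an independent subtree.

### 4.1 What a message says about a node

Fix the coins, and let $\Pi_r$ be the transcript of the first $r$ rounds. For a possible value $\pi$, let $A_i(\pi)$ be the set of data sets on which client $i$ sends its messages in $\pi$, given the preceding rounds of $\pi$. Then
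$$\{\Pi_r=\pi\}=\bigcap_i\{Z_i\in A_i(\pi)\}.\tag{2}$$

Set
$$a=\frac1{16n},\qquad \Lambda=e^{na^2D}=e^{D/(256n)},\qquad \eta=\frac1{8N^2\Lambda}.$$

Consider a client $i$, a round $r$ and a node $v$ at level $t$. Hold $p^{\ge t}$, $Z_i^{<t}$ and the set $A=A_i(\Pi_r)$ fixed, and redraw the client's noise at levels $\ge t$. Let $L_i$ be the probability that the resulting data lie in $A$. Let $Q_{i,v}$ be the law of the redrawn $h_{i,v}$ given that event. We say that **client $i$ marks $v$ in round $r$** if
$$\mathrm{KL}\big(Q_{i,v}\,\|\,\mathcal N(0,I_D/n)\big)\ge\eta .$$
Nothing is marked in round $0$.

**Lemma 4.3.**

1. The nodes at levels $>t$ that client $i$ marks in round $r$ are determined by $(\Pi_{r-1},Z_i,p^{>t})$.
2. The expected number of marks, over all clients, rounds and nodes, is at most $RTB/\eta$.
3. Suppose client $i$ does not mark $v$ in round $r$. For any $b\in\{\pm1\}^D$, replacing $p_v$ by $p_v-ab$, with $A$ fixed, multiplies $L_i$ by at least $1-1/(2N)$.

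*Proof.* Part 1 holds because $A_i(\Pi_r)$ is determined by $\Pi_{r-1}$ and $Z_i$.

For part 2, fix $r$ and $t$. Conditioning on an event of probability $L_i$ gives KL divergence $\ln(1/L_i)$, and KL divergence from a product measure is superadditive. Hence the divergences of client $i$ at level $t$ sum to at most $\ln(1/L_i)$. The clients are independent given $(p,Z^{<t})$, so by (2), $\prod_iL_i$ is the conditional probability of the observed transcript. Therefore
$$\mathbb E\sum_i\ln(1/L_i)=H(\Pi_r\mid p,Z^{<t})\le B .$$
Divide by $\eta$ and sum over $r$ and $t$.

For part 3, the factor is $\mathbb E_{Q_{i,v}}\ell$, where
$$\ell(h)=\exp\big(-na\langle b,h\rangle-na^2D/2\big)$$
is the Gaussian likelihood ratio. Under $\mathcal N(0,I_D/n)$ we have $\mathbb E\ell=1$ and $\mathbb E\ell^2=\Lambda$. Since $\ell\ge0$, it follows that $\ln\mathbb Ee^{-\lambda\ell}\le-\lambda+\lambda^2\Lambda/2$ for $\lambda>0$. The variational formula for KL divergence gives
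$$\mathbb E_{Q_{i,v}}\ell\ge1-\eta/\lambda-\lambda\Lambda/2 .$$
The best choice of $\lambda$ yields $1-\sqrt{2\eta\Lambda}=1-1/(2N)$. ∎

### 4.2 Few rounds leave a trace

The next lemma does not assume privacy.

**Lemma 4.4.** Consider any protocol with $R<T$ rounds and $B$ bits. The probability that its output is accurate while $X_i<kD/(16n)$ for all $i$ is at most
$$0.01+1602\,N^3T^4B\,e^{-D/(128n)} .$$

*Proof.* It suffices to prove this for fixed coins. By Lemma 4.3(2), with probability at least $0.99$ there are at most $K=100RTB/\eta$ marks.

*Step 1: edges chosen without help.* Call $(i,r,v,b)$ *bad* if all of the following hold:

- in round $r$, client $i$ marks $vb$ or one of its descendants;
- nobody marks $v$ in round $r-1$;
- $\langle b,\,p_v-nh_{i,v}\rangle\ge D/4$.

Fix $i,r,t$ and an index $l\le K$. Condition on $\Pi_{r-1}$, $Z_i$, $Z^{<t}$ and the means at all levels other than $t$. By Lemma 4.3(1), this determines the nodes at levels $>t$ that $i$ marks in round $r$. Take the $l$-th of them in a fixed order, if it exists. It extends $vb$ for a unique level-$t$ node $v$ and vector $b$, which are now fixed.

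By (2) and Bayes' rule, the conditional density of the level-$t$ means is
$$q(p^t)\ \propto\ \varphi(p^t)\prod_{j\ne i}L_j(p^t).$$
Here the $L_j$ refer to round $r-1$ and level $t$, and $\varphi$ is the posterior given $Z_i$ alone. Under $\varphi$ the nodes are independent, and $p_v\sim\mathcal N(\bar p_v,I_D/(n+1))$, where
$$(n+1)(p_v-\bar p_v)=p_v-nh_{i,v}.$$

Take any value of $p^t$ for which $(i,r,v,b)$ is bad, and shift $p_v$ to $p_v-ab$. This multiplies $\varphi$ by
$$\exp\Big(a\langle b,p_v-nh_{i,v}\rangle-\tfrac12(n+1)a^2D\Big)\ge\exp\big(aD/4-na^2D\big)=\Lambda^3 .$$
By Lemma 4.3(3), it multiplies $\prod_{j\neq i}L_j$ by at least $1/2$. So one fixed translation multiplies $q$ by at least $\Lambda^3/2$ on the whole bad set. The translated set has probability at most one, so the bad set has probability at most $2\Lambda^{-3}$.

A union bound over $i,r,t,l$ costs at most
$$2NRTK\Lambda^{-3}\le1600N^3T^4B\Lambda^{-2}.$$

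*Step 2: accurate edges start at marked nodes.* Fix $t$, and condition on $\Pi_R$, $Z^{<t}$ and the means at the other levels. This fixes the output edge $(v_t,b_t)$. The conditional density of $p^t$ is proportional to the standard Gaussian density times $\prod_jL_j$, now for round $R$.

Suppose that $\langle b_t,p_{v_t}\rangle\ge D/2$ and nobody marks $v_t$ in round $R$. Shifting $p_{v_t}$ by $-ab_t$ multiplies the density by at least $\frac12e^{aD/2-a^2D/2}\ge\Lambda^3/2$. As before, the probability that this case occurs for some $t$ is at most $2T\Lambda^{-3}$.

*Step 3: counting.* Exclude the events above, and suppose the output is accurate. Let $r_t$ be the first round in which anyone marks $v_t$. By Step 2, $1\le r_t\le R$.

For each value $r$ that occurs, let $t_r$ be the largest level with $r_t=r$, and let $i_r$ be a client who marks $v_{t_r}$ in round $r$. For any other level $t$ with $r_t=r$, the tuple $(i_r,r,v_t,b_t)$ meets the first two conditions for being bad. It must therefore fail the third, and
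$$n\langle b_t,h_{i_r,v_t}\rangle>\langle b_t,p_{v_t}\rangle-D/4\ge D/4 .$$

This assigns at least $T-R$ levels to at most $\min(R,N)$ clients. Some client receives at least $k$ levels, and each adds at least $D/(16n)$ to its score. ∎

### 4.3 Privacy forbids the trace

**Lemma 4.5.** Let $Y$ be the finite-valued output of an $(\varepsilon,\delta)$-DP algorithm on independent samples $z_1,\dots,z_m$. Let $P$ be the joint law of the data and $Y$, and let $Q$ be the product of these two marginals. For every event $E$,
$$P(E)\le4e^{21m\varepsilon^2}\sqrt{Q(E)}+4m\delta/\varepsilon .$$

*Proof.* Let $\mathcal G_l=\sigma(Y,z_1,\dots,z_l)$. Let $P_l$ be the law of $(Y,z_1,\dots,z_l)$, and let $Q_l$ be its law with the last entry replaced by an independent copy. Put $\lambda_l=dP_l/dQ_l$. This is $\mathbb P(Y=y\mid z_{\le l})/\mathbb P(Y=y\mid z_{<l})$ evaluated at $y=Y$, so $\prod_l\lambda_l=dP/dQ$.

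By DP, each of $P_l,Q_l$ is at most $e^\varepsilon$ times the other, plus $\delta$. For $U_l=\{\lambda_l>e^{2\varepsilon}\}$ this gives $P(U_l)\le e^{-\varepsilon}P(U_l)+\delta$, so $P(U_l)\le2\delta/\varepsilon$. In the same way, $\gamma_l=Q_l(\lambda_l<e^{-2\varepsilon}\mid\mathcal G_{l-1})$ has mean at most $2\delta/\varepsilon$.

The measures $P_l$ and $Q_l$ agree on $\mathcal G_{l-1}$. Using $\lambda_l^2\mathbf 1_{U_l^c}\le(\lambda_l-1)^2\mathbf 1_{U_l^c}+2\lambda_l-1$, we get
$$\mathbb E_P[\lambda_l\mathbf 1_{U_l^c}\mid\mathcal G_{l-1}]=\mathbb E_{Q_l}[\lambda_l^2\mathbf 1_{U_l^c}\mid\mathcal G_{l-1}]\le1+(e^{2\varepsilon}-1)^2+\gamma_l\le e^{41\varepsilon^2+\gamma_l}.$$
Thus $\prod_l\lambda_l\mathbf 1_{U_l^c}e^{-41\varepsilon^2-\gamma_l}$ has mean at most one.

Except with probability $4m\delta/\varepsilon$, no $U_l$ occurs and $\sum_l\gamma_l\le1$. By Markov's inequality, except with further probability $u$, we then have $dP/dQ\le e^{41m\varepsilon^2+1}/u$. Hence
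$$P(E)\le e^{41m\varepsilon^2+1}Q(E)/u+u+4m\delta/\varepsilon ,$$
and we optimize over $u$. ∎

Apply the lemma to client $i$, with $p$ and the other clients' data fixed and the coins random. Under $Q$ the score is $\chi^2_T$, so $Q(X_i\ge x)\le2^{T/2}e^{-x/4}$. Every private protocol therefore satisfies
$$\mathbb P(X_i\ge x)\le4\exp\big(21n\varepsilon^2+T-x/8\big)+4n\delta/\varepsilon .\tag{3}$$

### 4.4 Main result

**Theorem 4.6.** Let $D\ge T^3/\varepsilon^2$ and $R\ge1$, and define
$$n^*=\frac{\sqrt D}{\varepsilon}\left(\sqrt{\left\lceil\frac{\max(T-R,0)}{\min(R,N)}\right\rceil}+\frac{\sqrt T}{N}\right).$$

**(a)** If $n\ge Cn^*\sqrt{\ln(1/\delta)}$, an $R$-round protocol using SecAgg outputs an accurate path with probability at least $1-Te^{-cD}$. Everything the server sees is $(\varepsilon,\delta)$-DP.

**(b)** Suppose that
$$\delta\le\frac{\varepsilon}{400Nn}\qquad\text{and}\qquad NB\le\exp\big(\varepsilon\sqrt{D/T}\big).\tag{4}$$
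If a private $R$-round protocol with $B$ bits outputs an accurate path with probability at least $1/10$, then $n\ge cn^*$.

*Proof.* **(a)** A step with a set $\mathcal S$ of samples computes
$$b_t=\operatorname{sign}\Big(\frac1{|\mathcal S|}\sum_{z\in\mathcal S}\operatorname{sign}(z_{v_t})+\nu g\Big),\qquad g\sim\mathcal N(0,I_D).$$
The node $v_t$ is independent of the means and data at level $t$. So $\langle b_t,p_{v_t}\rangle$ is a sum of $D$ iid terms, each bounded by the absolute value of a standard Gaussian. Their mean tends to $\sqrt{2/\pi}>0.79$ as $\nu\to0$ and $|\mathcal S|\to\infty$. For a small constant $\nu$ and $|\mathcal S|\ge C$, the step is thus accurate with probability at least $1-e^{-cD}$.

A *joint* round takes one step on all $Nn$ samples through SecAgg. If $R\ge T$, use $T$ joint rounds. Otherwise, let $M=\min(R,N)$ different clients each use one round to take up to $k+1$ steps on their own data, and make the remaining rounds joint. This covers $Mk+R\ge T$ levels.

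Before the noise is added, a step has sensitivity $2\sqrt D/|\mathcal S|$. For each sample, the sum in (1) is therefore $O(Dk/n^2+DT/(Nn)^2)$, which proves (a).

**(b)** Put $\kappa=\varepsilon\sqrt{D/T}$, so that $T\le\kappa$ and $\ln(NB)\le\kappa$. We treat the two terms of $n^*$ separately, with $c$ small.

Suppose $k\ge1$ and $n<c\sqrt{kD}/\varepsilon$. Since $k\le T$, we have $D/n>\kappa/c$, and the bound in Lemma 4.4 is at most $0.02$. With probability at least $0.08$, some score is then at least $x=kD/(16n)$. But $x\ge\kappa/(16c)$ and $x\ge n\varepsilon^2/(16c^2)$. Summing (3) over the clients bounds the same probability by $0.02$, a contradiction.

Suppose next that $m=Nn<c\sqrt{DT}/\varepsilon$, which implies $m<cD$. Let $H_v$ be the sum of all $m$ noise vectors at $v$. The Gaussian vectors $p_v-H_v$ are uncorrelated with the data, and hence independent of the output. Therefore
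$$\sum_t\langle b_t,p_{v_t}-H_{v_t}\rangle\sim\mathcal N(0,TD(1+m)),$$
and this sum is at most $TD/4$ with probability at least $0.99$. By Cauchy–Schwarz, with probability at least $0.09$,
$$\frac1{mD}\sum_t\langle b_t,H_{v_t}\rangle^2\ge x:=\frac{TD}{16m}.$$
The left side is the score of the pooled data. Here $x\ge T/(16c)$ and $x\ge m\varepsilon^2/(16c^2)$, so (3) with $m$ in place of $n$ bounds the probability by $0.02$. This is again a contradiction. ∎

If a trusted server adds the noise in the joint rounds, protocol (a) uses $O(NTD\log(2n))$ bits, so it also lies in the model of part (b). Some restriction on $\delta$ is necessary, since publishing the path of one random client is $(0,1/N)$-DP.

**Corollary 4.7 (Round hierarchy).** Fix $T\ge2$ and let $D\to\infty$. Take $\varepsilon=1$, $\delta=e^{-\sqrt D}$ and any $1\le n\le c\sqrt D$. To find an accurate path with probability $0.9$:

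- without privacy, one sample at one client suffices;
- with privacy and $T$ rounds, $O(D^{3/4})$ clients and $\operatorname{poly}(D)$ bits suffice;
- with privacy and $T-1$ rounds, $NB\ge e^{\Omega(\sqrt D)}$ is necessary, even with a trusted server.

*Proof.* The choice $b_t=\operatorname{sign}(z_{v_t})$ has $\mathbb E\langle b_t,p_{v_t}\rangle=D/\sqrt\pi>D/2$, and concentration gives the first claim. The second is Theorem 4.6(a). For the third, $n^*>\sqrt D$, so one of the two conditions in (4) must fail. ∎

## 5 Consequences for DP-SGD

We now transfer the trade-off to ordinary model training. For a loss $f$, a data-independent regularizer $\rho$, a box $\Theta$ and a sample set $\mathcal S$, a full-batch DP-SGD step is
$$\theta\leftarrow\operatorname{Proj}_\Theta\Big(\theta-\frac1\beta\Big[\nabla\rho(\theta)+\frac1{|\mathcal S|}\sum_{z\in\mathcal S}\nabla f(\theta;z)\Big]+\sigma g\Big),\qquad g\sim\mathcal N(0,I_d).\tag{5}$$
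Clipping at the Lipschitz constant of $f$ has no effect. Write $F(\theta)=\mathbb E[f(\theta;z)\mid p]$ for the population risk.

**Theorem 5.1.** Let $T\ge2$ and $D\ge\max(C,T^3/\varepsilon^2)$. There are a box $\Theta\subset\mathbb R^d$ with $d\asymp DT$, an $O(1)$-Lipschitz loss $f$ with values in $[0,5]$, a regularizer $\rho\ge0$, and $S=O(T\log d)$ with the following properties. Both $f$ and $f+\rho$ are $\beta$-smooth for an absolute constant $\beta$. With probability at least $1-1/d$, $S$ steps of (5) reach $F+\rho\le1/d$ in each of these settings:

- **(a)** without privacy, at one client with $O(\log d)$ samples;
- **(b)** privately with SecAgg and one step per round, with $n=\lceil\tilde O(\sqrt d/(\varepsilon N))\rceil$;
- **(c)** under LDP in $R\le T$ rounds, with $n=\tilde O(\sqrt d/(\varepsilon\sqrt{\min(R,N)}))$.

Conversely, under (4), every private protocol with $R\le T/2$ rounds that reaches $F<1$ with probability at least $1/10$ has
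$$n\ \ge\ \frac{c\sqrt d}{\varepsilon\sqrt{\min(R,N)}} .$$

The proof is in Appendix A.1. Since $\rho\ge0$, the converse also holds for the regularized risk.

So once a protocol uses a factor $C\log d$ fewer rounds than DP-SGD has steps, a trusted server improves on LDP by at most logarithmic factors on this problem. Clients beyond the first $R$ are also of essentially no use.

## 6 Discussion

For general smooth losses, the choice between frequent communication and LDP-level sample sizes cannot be avoided. It arises with iid clients and a problem that each can solve alone, so privacy is its only cause. Any guarantee that local steps keep both the accuracy of DP-SGD and the full benefit of SecAgg must assume more about the loss.

Our loss is constructed for the purpose, is non-convex, and has high dimension relative to $T$. The bounds concern small risk. They do not cover convex problems or the weaker goal of finding a stationary point. They also do not dispute the accuracy gains measured by Heikkilä (2025), although Example 3.1 shows that the privacy levels of those multi-step runs need a different justification.

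## A Appendix

### A.1 Proof of Theorem 5.1

We make gradient descent read a mean, round it to signs, and encode the signs. The encoding puts different nodes far apart, so that a smooth loss can attach independent data to them.

**Code.** There is a code on $\{\pm1\}^D$ with distance at least $c_0D$ whose encoder is a circuit of size $O(D)$ and depth $O(\log D)$ (Spielman, 1996). Its fan-in and fan-out can be taken to be at most two, at a constant-factor cost in size and depth (Hoover et al., 1984).

Take $T$ copies of this circuit, with a coordinate $w_j\in[-2,2]$ for each input and each gate. Let $G_j$ be the multilinear extension of gate $j$. Add a clock $\tau\in[0,s_*]$, where $s_*=S-1$. The model is
$$\theta=(\sqrt T\,\tau,\ w/\sqrt D).$$

**Recognizing a node.** Fix a smooth, odd, nondecreasing $\psi$ with $\psi(u)=3u$ for $|u|\le1/4$ and $\psi(u)=1$ for $u\ge1/2$. Let $\Psi$ be an antiderivative. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $1$ on $[-1/4,1/4]$ and $0$ outside $(-1/2,1/2)$.

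For a string $v=(b_1,\dots,b_t)$, let $(e_j)$ list the encodings of its entries, indexed by the output gates of the first $t$ copies. Put
$$I_v(w)=\chi\Big(\frac1{c_0D}\sum_j(\psi(w_j)-e_j)^2\Big).$$
By the code distance, strings of equal length have disjoint supports. As a function of $\theta$, the argument of $\chi$ has a bounded diagonal Hessian, and its squared gradient norm is at most a constant times its value. So $I_v$ has gradient and Hessian of norm $O(1)$.

**Schedule.** Divide the steps $0,\dots,s_*-1$ into $T$ stages, and let $m=\lceil6\beta\rceil$. Stage $t$ acts on copy $t$ in three phases.

1. For $m$ steps, its inputs are *read*.
2. For $O(\log d)$ steps they settle. From the start of this phase onward they are *held*.
3. Each layer of gates in turn is *written* for $m$ steps, and is held from then on.

This gives $S=O(T\log d)$.

**Loss.** In a read step of stage $t$, let $w_{\rm in}$ be the inputs of copy $t$, and set
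$$f_s=-\frac1D\sum_{v\text{ at level }t}I_v(w)\,\langle w_{\rm in},\operatorname{sign}z_v\rangle .$$
In the other steps before $s_*$, set $f_s=0$. In the last step, summing over all paths $b$, set
$$f_{s_*}=-3\sum_bI_b(w)\,\mathbf 1\{\langle b_t,z_{v_t}\rangle\ge D/2\text{ for all }t\}.$$
For $s<s_*$, put
$$\rho_s=\frac1D\Big[\frac{\|w\|^2}2-\sum_{j\text{ held}}\Psi(w_j)-\sum_{j\text{ written}}w_jG_j(\psi(w))\Big].$$
Finally, define
$$f=3+\sum_{s\le s_*}\chi(\tau-s)f_s,\qquad \rho=\beta T(s_*-\tau)+\sum_{s<s_*}\chi(\tau-s)\rho_s .$$

At most one value of $s$ is active at any point, and $|f_s|\le2$ for $s<s_*$. Hence $f\in[0,5]$, and its gradient and Hessian are $O(1)$.

As a function of $\theta$, each $\rho_s$ has size $O(T)$ and gradient $O(\sqrt T)$. Its Hessian has $O(1)$ bounded entries per row. Each derivative in the clock coordinate contributes a factor $T^{-1/2}$, so the Hessian of $\rho$ is $O(1)$, independently of $\beta$. A large constant $\beta$ therefore makes $f$ and $f+\rho$ $\beta$-smooth. It also gives $\rho\ge0$, because the terms $\rho_s$ are active only where $s_*-\tau\ge1/2$.

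**Lower bound.** If $F(\theta)<1$, then $\tau>s_*-1/2$ and $I_b(w)>0$ for a unique path $b$. Moreover, the indicator in $f_{s_*}$ equals $1$ with probability above $2/3$. For an inaccurate path this probability is at most $1/2$, by symmetry of the noise. So $b$ is accurate. It is a fixed function of $\theta$, and Theorem 4.6(b) applies with $k\ge T/(2\min(R,N))$.

**Dynamics.** Start at $\theta=0$, and take $\sigma=\nu/\sqrt D$ with $\nu=1/(C\beta\sqrt{\ln d})$. Suppose that each stage uses a fixed set of at least $C\ln d$ samples.

With probability at least $1-d^{-2}$, all coordinates of all the vectors $\nu g$ are at most $1/(100\beta)$ in absolute value. The linear term in $\rho$ advances the clock by one per step, and the total clock noise is at most $S/\sqrt{DT}<1/8$. So at step $s$ the factor $\chi(\tau-s)$ is locally equal to $1$.

Suppose inductively that the gates and inputs finished in earlier phases are within $1/50$ of their values in $\{\pm1\}$. Then $\psi$ is locally constant at these coordinates, and the update is
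$$w_j\leftarrow w_j+(y_j-w_j)/\beta+\nu g_j .$$
The target $y_j$ is:

- the sample mean of $\operatorname{sign}z_{v_t,j}$ for an input being read;
- $\psi(w_j)$ for a held coordinate;
- the correct gate value for a gate being written;
- zero otherwise.

After $m$ steps with a constant target, $|w_j-y_j|\le4e^{-6}+1/100\le1/50$.

A held coordinate with $|w_j|\ge1/4$ keeps its sign. Indeed, $\psi(u)-u\ge1/4$ on $[1/4,1/2]$, and beyond $1/2$ the target is constant. Within $O(\beta)$ steps, the coordinate is within $1/50$ of its sign, and it stays there.

While a held coordinate lies in $[-1/4,1/4]$, it follows the linear recursion $u\leftarrow(1+2/\beta)u+\nu g$. Given its start, the $l$-th term of this recursion is Gaussian with standard deviation at least $\nu(1+2/\beta)^{l-1}$. The coordinate therefore leaves the interval within $O(\log d)$ steps, except with probability $d^{-3}$.

This completes the induction: stage $t$ produces a vector $b_t\in\{\pm1\}^D$ and its encoding.

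**Accuracy.** The node $v_t$ was chosen without using level $t$. If $|p_{v_t,j}|\ge1/2$, then $\operatorname{sign}z_{v_t,j}$ has a mean of the same sign and of magnitude above $0.38$. Except with probability $d^{-3}$, the target then has that sign and magnitude at least $1/3$, and so $b_{t,j}=\operatorname{sign}p_{v_t,j}$. Consequently,
$$\langle b_t,p_{v_t}\rangle\ge\sum_j|p_{v_t,j}|\big(2\cdot\mathbf 1\{|p_{v_t,j}|\ge1/2\}-1\big).$$
The right side has mean $\sqrt{2/\pi}\,(2e^{-1/8}-1)D>0.6D$. It exceeds $0.55D$ except with probability $e^{-cD}$.

In the last step, $w$ moves only by noise, and the projection sets $\tau=s_*$. Then $\rho=0$ and $F\le3Te^{-cD}\le1/d$. The failure probabilities sum to at most $1/d$. This proves (a).

**Privacy.** A step has sensitivity $O(1/|\mathcal S|)$. For (b), use all samples in every step, with the Gaussian noise shared among the clients. The sum in (1) is $O(d\log^2d/(Nn)^2)$.

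For (c), let $M=\min(R,N)$ clients take turns, each running at most $\lceil T/M\rceil$ stages on its own data. For each sample, the sum in (1) is $O(d\log^2d/(Mn^2))$. The stated sample sizes follow. ∎

### A.2 Short Samples

The samples must be long enough that the clients cannot upload them. With a public random hash function, they need be only polynomially longer than the transcript. The idea is that of the bounded-storage model (Maurer, 1992).

Let $J=B+D$. A random oracle assigns to each string $v$ a uniform vector $s_v\in\{\pm J^{-1/2}\}^J$. Level $t$ has a hidden standard Gaussian matrix $P_t\in\mathbb R^{D\times J}$. A sample is $(P_t+\Xi_t)_{t\le T}$ with fresh standard Gaussian noise, so it has $TDJ$ entries. For $v$ at level $t$, define
$$p_v=P_ts_v,\qquad z_v=(P_t+\Xi_t)s_v .$$

**Theorem A.1.** Suppose each party makes at most $Q$ oracle queries per round, and privacy holds for every fixed oracle. Then Theorems 4.6 and 5.1 hold for these samples, with the second condition in (4) replaced by $N\ln(NTQ)\le\varepsilon\sqrt{D/T}$.

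*Proof.* The levels are still independent, and each node has the same law as before. So only Lemma 4.4 needs a replacement.

Fix the coins. At a cost of a factor $O(T)$ in $Q$, assume that within a round a party queries all prefixes of a string before the string itself, and never repeats a query. The server is a party without data, with $h=0$, that queries its output in round $R+1$.

We claim that, with high probability, whenever party $i$ queries $vb$ in round $r$ and nobody queried $v$ in an earlier round,
$$\langle b,p_v-nh_{i,v}\rangle\le3D/8 .\tag{6}$$

Fix $i$, $r$, the level $t$ of $v$, and the positions of the two queries in that party's computation. Consider the experiment in which the first of them is answered by a fresh independent vector $s$. On the event that $v$ was not queried in an earlier round, this does not change the joint law of the data, the answer and $b$.

Let $\bar\Xi_j$ be client $j$'s average noise matrix at level $t$. The matrix $W=P_t-n\sum_j\bar\Xi_j$ is independent of the data, the oracle and $s$. Hence $\langle b,Ws\rangle\sim\mathcal N(0,D(1+Nn))$. Its conditional expectation given $s$ and $\mathcal H=(P,\text{oracle},Z_i,\Pi_{r-1})$ is
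$$\langle b,(P_t-n\bar\Xi_i-\Gamma)s\rangle,\qquad \Gamma=\mathbb E\Big[n\sum_{j\ne i}\bar\Xi_j\,\Big|\,\mathcal H\Big].$$
By Jensen's inequality for the moment generating function, this exceeds $D/4$ with probability at most $e^{-D/(64Nn)}$.

Conditioning iid centered Gaussians of variance at most $Nn$ on an event of probability $q$ gives a mean of squared norm at most $2Nn\ln(1/q)$. The transcript has at most $2^B$ values, so $\|\Gamma\|_F^2\le2NnJ$ except with probability $e^{-D}$.

The vector $s$ is independent of $\Gamma$. For independent signs and fixed vectors $x_l$, Pinelis (1994) gives
$$\mathbb P\Big(\Big\|\sum_l\pm x_l\Big\|\ge u\Big)\le2\exp\Big(-u^2\big/\big(2\textstyle\sum_l\|x_l\|^2\big)\Big).$$
Thus $\|\Gamma s\|\le\sqrt D/8$ except with probability $2e^{-D/(256Nn)}$. Together these bounds give (6).

If $n<c\sqrt{kD}/\varepsilon$, then $D/(Nn)>\ln(NTQ)/c$. A union bound over the $\operatorname{poly}(NTQ)$ choices therefore proves the claim with probability at least $0.99$.

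Now repeat Step 3 of Lemma 4.4 with "queries" in place of "marks". For an accurate output, (6) applied to the server gives $r_t\le R$. Applied to the clients, it gives $n\langle b_t,h_{i_r,v_t}\rangle\ge D/8$ on at least $T-R$ levels. So some score is at least $kD/(64n)$, and the proof of Theorem 4.6(b) goes through with a smaller constant. ∎
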